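# Smoothness and Dimensionality of Normal Independence Models for Graphs with Feedback and Latent Variables

Claude

*Autonomous unpublished manuscript*

*Abstract.* Spirtes, Richardson and Meek proved that the normal distributions satisfying the independence relations of a mixed ancestral graph form a curved exponential family, with one dimension lost for each missing edge. We determine exactly how far this extends among graphs with directed and undirected edges, arbitrary cycles, and latent and selection variables, when independence is read by moralization. The normal independence model is a curved exponential family if and only if the graph satisfies a condition that we call collapsibility. In that case the same dimension formula holds. Otherwise the model is singular at the identity matrix, and its dimension there is smaller than the formula predicts. Collapsibility is also sufficient for smoothness of strictly positive multinomial models.

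---

We begin with definitions, which Figure 1 illustrates. A **graph** G has a finite vertex set and two kinds of edges between distinct vertices, arrows a → b and lines a − b. Cycles are allowed, as are multiple edges such as a ⇄ b. The vertices are divided into **observed** variables O, **latent** variables L and **selection** variables S, and k = |O|. We write a ↔ b for a ← ℓ → b, where ℓ is a latent variable with no other edges.

A vertex a is **anterior** to b if a = b, or if some path from a to b consists of lines and of arrows pointing towards b. The set of vertices anterior to some member of X is ant(X). A **strong component** is a maximal set of mutually anterior vertices. A **line component** is a connected component of the graph obtained by deleting all arrows. G is a **directed graph** if it has no lines. It is a **chain graph** if no arrow has both ends in one strong component.

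If W = ant(W), the **moral graph** m(W) is the undirected graph on W in which two vertices are adjacent when they are adjacent in G, or when both have a child in the same line component of W. For disjoint X, Y, Z ⊆ O, X and Y are **separated** given Z if every path from X to Y in m(ant(X ∪ Y ∪ Z ∪ S)) meets Z ∪ S. For directed graphs this is d-separation given Z ∪ S (Lauritzen et al. 1990; Spirtes 1995). For chain graphs it is the criterion of Frydenberg (1990), and for cyclic chain graphs that of Koster (1996). Two observed vertices are **separable** if they are separated given some set, and **inseparable** otherwise.

For X ⊆ O let cl(X) = O ∩ ant(X ∪ S), and call X **closed** if cl(X) = X. A **block** is the nonempty observed part of a strong component that is not anterior to S. A block C contained in a closed set A is **terminal** in A if no member of C is anterior to a member of A\C. In that case A\C is closed. We will often use the following fact.

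> A subset X of a closed set A has cl(X) = A if and only if X meets every terminal block of A.

Indeed, if X misses a terminal block C, then cl(X) ⊆ A\C. If cl(X) ≠ A, take a member of A\cl(X) that is maximal in the anterior relation. Its block is terminal and misses X.

For closed A, let H(A) be the undirected graph on A in which a and b are adjacent when m(ant(A ∪ S)) contains a path between them whose interior vertices are all latent. The **boundary** bd_A(C) is the set of members of A\C that are adjacent in H(A) to a member of C.

> G is **collapsible** if, for every closed set A and every terminal block C of A, the set bd_A(C) is complete in H(A).

```
   x → u ⇄ v ← y          a → b
                          ↑   ↓
                          e ← c

        G1                  G2
              Figure 1
```

All vertices in Figure 1 are observed. The table lists the closed sets that have at least two members.

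| Graph | Closed set A | Edges of H(A) | Terminal blocks | Boundaries |
|---|---|---|---|---|
| G1 | {x,y} | none | {x}, {y} | ∅, ∅ |
| G1 | {x,y,u,v} | all but xy | {u,v} | {x,y} |
| G2 | {a,b,c,e} | ab, bc, ce, ea | {a,b,c,e} | ∅ |

Thus G2 is collapsible and G1 is not.

We identify a zero-mean normal distribution over O with its positive definite covariance matrix Σ, and write K^A for the inverse of Σ_AA. The **normal independence model** N(G) consists of those Σ in which X is independent of Y given Z whenever X and Y are separated given Z. For a directed graph, N(G) contains the distributions generated by linear equations with independent normal errors (Spirtes 1995), but it may be larger. Put

d = k(k+1)/2 − (the number of separable pairs).

A **curved exponential family** is a smooth embedded submanifold of the positive definite matrices (Kass and Vos 1997). This is the setting of the usual justification of the BIC score (Haughton 1988). The **dimension at I** of N(G) is the dimension of its intersection with a sufficiently small neighborhood of the identity matrix.

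Spirtes, Richardson and Meek (1997) proved that N(G) is a curved exponential family of dimension d when G is a directed acyclic graph with latent variables. Their proof parameterizes the mixed ancestral graph (MAG) that represents G. Richardson and Spirtes (2002) added selection variables, and Evans and Richardson (2014) proved smoothness for multinomial models of acyclic graphs with latent variables. The 1997 paper observes that MAGs neither contain nor are contained in the classes of chain graphs, cyclic directed graphs and cyclic chain graphs. Our graphs cover all of these, together with their marginals and conditionals. Graphs representing the marginals and conditionals of chain graphs were constructed by Sadeghi (2016).

Normal independence models need not be smooth. Drton and Xiao (2010) examined those with up to four variables. They found that two relations concerning the same pair, as in G1, can produce a singularity. They also showed that a model can be smooth at I and singular elsewhere, answering a question of Drton, Sturmfels and Sullivant (2009). Boege et al. (2021) gave further families of singular models. We know of no earlier criterion for smoothness that covers feedback together with latent variables.

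We will prove the following.

- N(G) is a curved exponential family exactly when G is collapsible, and its dimension is then d. Otherwise it is singular at I, with dimension at I less than d (Theorem 3).
- Every chain graph with latent and selection variables is collapsible (Theorem 4). When all variables are observed, these give the only smooth normal models (Theorem 5). With latent variables, feedback produces new ones (Theorem 6).
- Deciding smoothness of N(G) is coNP-complete (Theorem 7). In the singular case, any space of orthogonal representations of a suitably colored graph can occur (Theorem 8).
- Collapsible graphs also have smooth positive multinomial models (Theorem 9).

Three ingredients come from earlier work. Complete boundaries are the condition of Asmussen and Edwards (1983) for collapsing an undirected model. Our coordinates are a normal version of the hierarchical marginal parameters of Bergsma and Rudas (2002). The fitting argument in Theorem 2 adapts the covariance selection of Dempster (1972).

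**Lemma 1:**

1. X and Y are separated given Z if and only if Z separates them in H(cl(X ∪ Y ∪ Z)).
2. If B ⊆ A are closed, H(B) is a subgraph of H(A). The pair a, b is inseparable if and only if it is an edge of H(cl(a,b)).
3. The inseparable pairs within a block form a connected graph on that block.
4. Σ ∈ N(G) if and only if K^A_ab = 0 whenever A is closed and a, b are distinct and nonadjacent in H(A).

**Proof.** Let A = cl(X ∪ Y ∪ Z). Then ant(X ∪ Y ∪ Z ∪ S) = ant(A ∪ S), and this set consists of A, S and latent vertices. A path avoiding Z ∪ S in its moral graph gives a path avoiding Z in H(A), and conversely. This proves 1).

Moral graphs grow with their vertex sets, so H(B) ⊆ H(A). Hence an edge of H(cl(a,b)) is an edge of every H(A) containing a and b, and the pair cannot be separated. A nonadjacent pair is separated given cl(a,b)\{a,b}. This proves 2).

Two members of a block C are joined by a path within their strong component. That component contains only members of C and latent vertices. So C is connected in H(cl(C)), and 3) follows from 2).

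Finally, 4) follows from 1) and the equivalence of the pairwise and global Markov properties for positive definite normal distributions on an undirected graph. ∴

**Lemma 2:** Let C be terminal in the closed set A.

1. If a, b ∈ A\C are adjacent in H(A) but not in H(A\C), then both lie in bd_A(C).
2. If C′ is another terminal block of A and a ∈ bd_A(C)\C′, then a ∈ bd_{A\C′}(C) or a ∈ bd_{A\C}(C′).

**Proof.** We first make two observations. Let W′ ⊆ W be sets closed under ant. Suppose that a path in m(W) starts in W′ but is not a path in m(W′). Let p − q be its first edge outside m(W′), so that p ∈ W′. *Then p has a child in W\W′.* If p − q comes from an edge of G, then q ∉ W′, and the edge must be p → q. Otherwise p and q have children in a common line component. That component is disjoint from W′, since otherwise p − q would be in m(W′).

Now let W = ant(A ∪ S) and W₂ = ant((A\C) ∪ S). The set W\W₂ consists of C and latent vertices. Each of its members is anterior to C, along a path that cannot enter W₂. So *each member of W\W₂ is in C or is joined to C by a path of latent vertices within W\W₂.*

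For 1), apply the first observation with W′ = W₂ to a path that makes a and b adjacent in H(A). Follow it from a to p, pass to the child of p, and continue to C. This shows that a ∈ bd_A(C). The same argument applies to b.

For 2), put W₁ = ant((A\C′) ∪ S) and W′ = W₁ ∩ W₂, and note that W = W₁ ∪ W₂. A path with latent interior from a to C starts in W′ and ends outside it. It therefore has an initial segment in m(W′) ending at a vertex p with a child t ∈ W\W′. If t ∉ W₂, continue through t to C within W\W₂ ⊆ W₁. This gives a ∈ bd_{A\C′}(C). If t ∉ W₁, the symmetric argument gives a ∈ bd_{A\C}(C′). ∴

We next construct coordinates. In statements about matrix entries, a pair a, b may have a = b.

**Lemma 3:** Let Σ and Σ′ be positive definite, with inverses K and K′. If every pair satisfies Σ_ab = Σ′_ab or K_ab = K′_ab, then Σ = Σ′. Likewise, a symmetric matrix Δ is zero if every pair satisfies Δ_ab = 0 or (KΔK)_ab = 0.

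**Proof.** Put Δ = Σ − Σ′, so that K′ − K = KΔK′. The hypothesis gives tr(ΔKΔK′) = 0. This trace is the sum of the squared entries of K^{1/2}ΔK′^{1/2}, so Δ = 0. The second claim follows in the same way with K′ = K. ∴

For a, b ∈ O define

θ_ab = K^{cl(a,b)}_ab.

The **pairwise model** P(G) is the set of Σ with θ_ab = 0 for every separable pair. By Lemma 1, N(G) ⊆ P(G).

**Theorem 1:** For every graph, Σ ↦ θ is an analytic diffeomorphism from the positive definite matrices onto an open set. For closed A, the coordinates θ_ab with a, b ∈ A determine Σ_AA. In particular, P(G) is a curved exponential family of dimension d.

**Proof.** Suppose that Σ and Σ′ have the same coordinates within A, and use induction on A. If cl(a,b) ≠ A, then Σ_ab = Σ′_ab by the induction hypothesis applied to cl(a,b). If cl(a,b) = A, the two matrices K^A agree at a, b. By Lemma 3, Σ_AA = Σ′_AA.

The derivative of K^A in the direction Δ is −K^A Δ_AA K^A. So the same induction, with the second part of Lemma 3, shows that the derivative of Σ ↦ θ is injective. The map is analytic and injective, and its domain and target have the same dimension. It is therefore an analytic diffeomorphism onto an open set.

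P(G) contains I and is obtained by setting one coordinate to zero for each separable pair. ∴

**Theorem 2:** If G is collapsible, then N(G) = P(G).

**Proof.** Let Σ ∈ P(G). We show by induction on the closed set A that K^A vanishes at the nonadjacent pairs of H(A).

Consider the symmetric matrices K′ over A such that

- K′_ab = K^A_ab whenever cl(a,b) = A, and
- K′_ab = 0 whenever a and b are distinct and nonadjacent in H(A).

These requirements are consistent because Σ ∈ P(G). Call all other entries free. Some such K′ is positive definite: the vertices with cl(a) = A index a principal submatrix of K^A, and all other diagonal entries are free and can be made large.

Among the positive definite K′, maximize log det K′ − tr(K′Σ_AA). The maximum is attained, because the function tends to −∞ at the boundary and at infinity. Let Σ′ be the inverse of the maximizer. Differentiating shows that Σ′_ab = Σ_ab at every free entry.

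Let C be a terminal block of A, and let B = A\C. The inverse of Σ′_BB is

K′_BB − K′_BC (K′_CC)⁻¹ K′_CB.

The second term is supported on bd_A(C), which is complete in H(A). Hence this inverse vanishes at each pair in B that is nonadjacent in H(A). So does K^B, by the induction hypothesis and Lemma 1. Every other pair in B indexes a free entry, where Σ′ and Σ agree. By Lemma 3, Σ′_BB = Σ_BB.

Every pair with cl(a,b) ≠ A lies in such a set B, so Σ′_ab = Σ_ab for those pairs. The remaining pairs satisfy K′_ab = K^A_ab. Lemma 3 now gives K^A = K′, which has the required zeros. ∴

For the converse we study P(G) near I. Its coordinates are the θ_aa and the θ_ab for inseparable pairs. Let Q be a small open cube in these coordinates, centered at the coordinates of I. On Q, Σ is an analytic function of θ. For closed A, let F(A) be the graph on A in which a and b are adjacent when K^A_ab is not identically zero on Q. By analyticity, F(A) does not change if Q is shrunk.

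**Lemma 4:** For every graph G and every closed set A, the following hold.

1. If a, b is an inseparable pair with cl(a,b) = A, then it is an edge of F(A).
2. If C is terminal in A, then F(A\C) is a subgraph of F(A).
3. If C is terminal in A, and distinct x, y ∈ A\C each have an F(A)-neighbor in C, then x and y are adjacent in F(A).

**Proof.** In 1), K^A_ab is itself one of the coordinates.

Put B = A\C, and let Θ be the matrix of the θ_cc′ with c, c′ ∈ C. When the coordinates θ_CB between C and B are all zero,

Σ_AA = Σ_BB ⊕ Θ⁻¹.  (1)

Indeed, the right side has the required coordinates, and these determine the matrix by Theorem 1. Since Σ_BB depends only on the coordinates within B, 2) follows.

For 3), regress the variables in C on those in B. Let β be the C × B matrix of coefficients, with columns β_x, and let R be the residual covariance matrix. Then

K^A_CB = −R⁻¹β,  K^A_BB = K^B + βᵀR⁻¹β.  (2)

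By hypothesis, neither β_x nor β_y vanishes identically. We will show that β_xᵀR⁻¹β_y does not vanish identically. It then follows from (2) that x and y are adjacent in F(A) or in F(B), and 2) completes the proof.

For u ∈ B put B(u) = cl(C ∪ {u})\C. Regress C on B(u). Let γ_u be the vector of coefficients of u, and let R_u be the residual covariance matrix. Since cl(c,u) = B(u) ∪ C for every c ∈ C, the column θ_Cu satisfies

γ_u = −R_u θ_Cu.

Let Φ be the B × B matrix whose column u is column u of K^{B(u)}, extended by zeros. The matrix γ with columns γ_u equals Σ_CB Φ. At Σ = I the matrix Φ is the identity, so we may assume that it is invertible throughout Q. Put Ψ = Φ⁻¹K^B, which depends only on the coordinates within B. Since β = Σ_CB K^B = γΨ,

β_x = − ∑_{u∈B} Ψ_ux R_u θ_Cu.  (3)

Because β_x is not identically zero, there is an inseparable pair c ∈ C, u ∈ B for which Ψ_ux is not identically zero. Likewise there is an inseparable pair c′ ∈ C, v ∈ B for which Ψ_vy is not identically zero. By analyticity, we can fix the coordinates within B so that both numbers are nonzero.

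Give Θ a unit diagonal and the entry −δ at each inseparable pair in C, where δ > 0 is small. These pairs form a connected graph by Lemma 1. The geometric series for Θ⁻¹ therefore shows that all its entries are positive.

Now regard θ_CB as variable. By (1), R and every R_u equal Θ⁻¹ at θ_CB = 0. Hence (3) gives

β_xᵀR⁻¹β_y = ∑_{i,j∈C} (Θ⁻¹)_ij f_i g_j + O(‖θ_CB‖³),

where

f_i = ∑_w Ψ_wx θ_iw,  g_i = ∑_w Ψ_wy θ_iw,

and the sums run over the w ∈ B inseparable from i. Thus f_i and g_i are linear forms in row i of θ_CB, and f_c and g_c′ are nonzero.

If f_i and g_i are both nonzero for some i, set all other rows to zero. The quadratic term becomes (Θ⁻¹)_ii f_i g_i, which is nonzero. Otherwise c ≠ c′ and g_c = f_c′ = 0. Setting all rows except c and c′ to zero then leaves (Θ⁻¹)_cc′ f_c g_c′, which is again nonzero. ∴

The next argument resembles the proofs that pairwise Markov properties imply global ones for compositional graphoids (Sadeghi and Lauritzen 2014).

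**Lemma 5:** For every graph G and every closed set A, H(A) is a subgraph of F(A).

**Proof.** Use induction on A. By the induction hypothesis and Lemma 4(2),

H(A\C) ⊆ F(A) for every terminal block C.  (4)

First we show that two terminal blocks C, C′ joined by an edge cc′ of H(A) are also joined by an edge of F(A). If there is no other terminal block, then cl(c,c′) = A and Lemma 4(1) applies. Otherwise let C″ be a third terminal block. If C and C′ are joined in H(A\C″), we are done by (4). If they are not, Lemma 2(2) gives

c ∈ bd_{A\C′}(C″) and c′ ∈ bd_{A\C}(C″).

By (4), both c and c′ have F(A)-neighbors in C″. By Lemma 4(3), they are adjacent in F(A).

Next we show that if C is terminal and a ∈ bd_A(C), then a has an F(A)-neighbor in C. Let c ∈ C be adjacent to a in H(A). If cl(a,c) = A, Lemma 4(1) applies. Otherwise some terminal block C′ contains neither a nor c. If a ∈ bd_{A\C′}(C), we are done by (4), so suppose not.

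Then Lemma 2(1) gives c ∈ bd_A(C′). By the first step, some c* ∈ C has an F(A)-neighbor in C′. Also, Lemma 2(2) gives a ∈ bd_{A\C}(C′), so by (4) a has an F(A)-neighbor in C′. By Lemma 4(3), a and c* are adjacent in F(A).

Finally, let ab be any edge of H(A). If cl(a,b) = A, use Lemma 4(1). Otherwise choose a terminal block C containing neither vertex. If ab is an edge of H(A\C), use (4). If not, both vertices lie in bd_A(C) by Lemma 2(1). By the second step both have F(A)-neighbors in C, and Lemma 4(3) makes them adjacent in F(A). ∴

We can now prove the main result.

**Theorem 3:** For any graph G, with any latent and selection variables, the following are equivalent.

1. G is collapsible.
2. N(G) = P(G).
3. N(G) is a curved exponential family.
4. In some neighborhood of I, N(G) is a C¹ submanifold.
5. The dimension of N(G) at I is d.

When these hold, N(G) has dimension d at every point. When they fail, its dimension at I is less than d. In either case, d is the least dimension of a curved exponential family containing N(G), and P(G) attains it.

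**Proof.** Theorem 2 shows that 1) implies 2). Theorem 1 shows that 2) implies 3), with dimension d. Clearly 3) implies 4).

Let Σ be obtained from I by a small change in one diagonal entry, or in the two entries of one inseparable pair. By Lemma 1, Σ ∈ N(G). Thus N(G) contains line segments through I in d linearly independent directions. Any C¹ submanifold containing a neighborhood of I in N(G) therefore has dimension at least d. Since N(G) ⊆ P(G), this proves that 4) implies 5), and also the last sentence of the theorem.

Suppose 5) holds. Then the semialgebraic set N(G) contains a nonempty open subset of the part of P(G) parameterized by Q. If a and b are nonadjacent in H(A), the analytic function K^A_ab vanishes on that subset, and hence on all of Q. So F(A) ⊆ H(A) for every closed A. By Lemma 5 the two graphs are equal, and Lemma 4(3) says that G is collapsible.

Since N(G) ⊆ P(G), its dimension at I never exceeds d. So that dimension is less than d when 5) fails. ∴

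In particular, for these graphs smoothness at the identity does imply smoothness everywhere. For G1 in Figure 1, d = 9, but N(G1) is defined by Σ_xy = 0 and K^O_xy = 0 and has dimension 8.

We turn to the question of which graphs are collapsible.

**Theorem 4:** Every chain graph is collapsible, whatever its latent and selection variables. Moreover, any collapsible graph remains collapsible when an observed variable is made latent or made a selection variable.

**Proof.** Let C be terminal in A, let T be its strong component, and let W = ant(A ∪ S). Suppose that no arrow has both ends in T, so that T is a line component. Since C is terminal, no member of T has a child in W. Consequently,

every edge of m(W) that leaves T leads to a parent of T.  (5)

Each member of bd_A(C) is therefore a parent of T, or is joined to a latent parent of T by a path with latent interior. The parents of T are pairwise adjacent in m(W), so bd_A(C) is complete. In a chain graph this applies to every block.

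Now let G be collapsible, and change the status of z ∈ O. Let C′ be terminal in a closed set A′ of the new graph.

If z becomes a selection variable, A = A′ ∪ {z} was closed and C′ was terminal in it. The new graph on A′ is H(A) with z deleted, so the boundary stays complete.

If z becomes latent, let A be the old closure of A′. Then C′ or C′ ∪ {z} was a terminal block C of A. Nothing changes if z ∉ A. Otherwise the new graph is obtained from H(A) by joining all neighbors of z and deleting z. If z ∉ bd_A(C), the new boundary is contained in the old one. If z ∈ bd_A(C), the new boundary consists of former neighbors of z. It is complete in both cases. ∴

Theorems 3 and 4 contain the dimension theorem for MAGs, and extend it to all marginals and conditionals of chain graphs.

**Theorem 5:** If all variables are observed, the following are equivalent.

1. N(G) is a curved exponential family.
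2. For each block C, any two vertices outside C that have children in C are adjacent in m(ant(C)).
3. G has the same separation relations as some chain graph on O.

**Proof.** Here H(A) = m(A). If C is terminal in A, then bd_A(C) is the set of vertices outside C with a child in C. This set does not depend on A, and the smallest possible A is ant(C). So 2) is equivalent to collapsibility, and hence to 1). By Theorems 3 and 4, 3) implies 1).

Assume 2), and form G* as follows. For each block C and each edge ac of m(ant(C)) with c ∈ C, put a − c in G* if a ∈ C, and a → c otherwise. The line components of G* are the blocks of G, and each block has the same outside parents as before. So G* is a chain graph with the same anterior relation.

Let A be closed. Every edge of m(A) is either an edge of G* or joins two outside parents of a block in A. Conversely, every pair of either kind within A is adjacent in m(A), by construction and by 2). Thus G and G* have the same moral graphs, and so the same separation relations. ∴

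For the next two results, suppose that G is directed, S is empty, and all latent variables come from ↔ edges. A **district** of a closed set A is a connected component of the ↔ edges within A. In a moral graph, each vertex forms a complete set with its parents. Two such sets for observed vertices share a latent vertex exactly when those vertices are joined by ↔. Hence a and b are adjacent in H(A) if and only if there is a district such that each of them is in it or is a parent of one of its members.

**Theorem 6:** There is a collapsible directed graph with eight observed variables whose separation relations are not those of any chain graph with latent and selection variables.

**Proof.** Let G3 have the edges

b₁ ⇄ b₂,  c₁ ⇄ c₂,  x ↔ b₁ ↔ c₁,  y ↔ c₂ ↔ b₂,

p → bᵢ → y,  q → cᵢ → x  (i = 1, 2).

The blocks with one member have complete boundaries, by the first paragraph of the proof of Theorem 4. Suppose {b₁,b₂} is terminal in A, so that y ∉ A. If c₁ ∉ A, the boundary is {p}. If c₁ ∈ A, the district of b₁ together with its parents covers A, so H(A) is complete. The block {c₁,c₂} is symmetric. Thus G3 is collapsible.

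Write b = b₁ and c = c₁. The description of H(A) by districts gives these facts.

- The pairs pb, qc, bc, xb, xc, yb and yc are inseparable.
- The pairs pc, px, qb and qy are separated given ∅.
- The pair qx is separable, but only by sets containing c. The pair py is separable, but only by sets containing b.
- The pair xy is separated given the other six variables.

Suppose that a chain graph G′ has the same relations, and take closures in G′. By Lemma 1, the first two facts imply

b ∉ cl(p,c,x) and c ∉ cl(q,b,y).

A separable pair is separated given the rest of its closure. So the third fact gives c ∈ cl(q,x) and b ∈ cl(p,y). Hence c ∈ cl(x) and b ∈ cl(y), which in turn force x ∉ cl(b) and y ∉ cl(c).

Thus in each of the inseparable pairs (x,b), (b,c), (c,y), neither vertex is in the closure of the other. Both blocks are then terminal in the closure of the pair. By (5), the path with latent interior that joins the pair contains a stretch running from a latent parent of the first vertex's line component to a latent parent of the second's.

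Parents of a common line component are adjacent in the moral graph. We can therefore splice the three paths together while bypassing b and c. This makes x and y adjacent in the graph H(O) of G′, contrary to the fourth fact. ∴

Condition 2) of Theorem 5 can be checked in polynomial time. Latent variables change this.

**Theorem 7:** Deciding whether N(G) is a curved exponential family is coNP-complete, even for directed graphs without selection variables whose strong components have at most two vertices.

**Proof.** A closed set, a terminal block and two nonadjacent members of its boundary certify that G is not collapsible. So the problem is in coNP.

Bienstock (1991) proved that it is NP-complete to decide whether an undirected graph Γ has an induced path of odd length between two given vertices s and t. Given Γ, construct G as follows.

- For each vertex v, take observed variables v⁰ ⇄ v¹.
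- For each edge uv, add u⁰ ↔ v¹ and u¹ ↔ v⁰.
- Add observed variables x and y, with x → s⁰ and y → t⁰.

A closed set A contains the blocks {v⁰,v¹} for v in an arbitrary vertex set U of Γ. Each district other than {x} and {y} contains at least one copy of every vertex in some component D of the induced graph Γ[U]. With its parents, it therefore contains both copies of every vertex of D.

It follows that the copies of D form a complete set in H(A). This set is completely joined to x if s ∈ D and to y if t ∈ D, and it has no other neighbors. If {x} or {y} is terminal, its boundary is empty. So the only pair that can violate collapsibility is x, y.

This pair lies in the boundary of a terminal block exactly when s and t are connected in Γ[U]. It is adjacent in H(A) exactly when s⁰ and t⁰ are in one district, that is, when Γ[U] has a walk of even length from s to t.

If Γ has an induced odd path from s to t, its vertex set gives a violation. Conversely, if U gives a violation, a shortest path from s to t in Γ[U] is induced and odd. Theorem 3 completes the proof. ∴

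The next result shows how complicated a singular model can be, even without latent variables.

**Theorem 8:** Let Γ be an undirected graph, properly colored with r ≥ 2 colors. There is a directed graph G, with all variables observed, such that N(G) is diffeomorphic to the product of a Euclidean space and the set of assignments of vectors w_p ∈ ℝʳ to the vertices p of Γ with w_p · w_q = 0 on every edge pq.

**Proof.** Take a set C = {c₁,…,c_r} with arrows in both directions between every two members. Give each vertex p of Γ an arrow to the cᵢ of its color. Add a vertex z with an arrow to every cᵢ. For each nonadjacent pair p, q of Γ, add a vertex n_pq with arrows p → n_pq ← q and n_pq → z.

The only closed set meeting C is O, and B = O\C induces a directed acyclic graph. In H(O), C is complete and is completely joined to z and to the vertices of Γ. It is not joined to any n_pq. The vertex z is adjacent to all vertices of Γ, and two vertices of Γ are nonadjacent exactly when they form an edge of Γ.

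By Lemma 1 and (2), Σ ∈ N(G) if and only if the following hold:

- Σ_BB is in the model of the acyclic graph;
- the column of β for each n_pq is zero;
- β_pᵀR⁻¹β_q = 0 for every edge pq of Γ.

The acyclic model, the positive definite matrix R and the column β_z each range over a space diffeomorphic to a Euclidean space. Put w_p = R^{−1/2}β_p. ∴

For r = 3 and Γ bipartite, these equations prescribe incidences between points and lines in the real projective plane. Such configuration spaces are the subject of the universality theorem of Mnëv (1988).

Finally, let each a ∈ O take n_a ≥ 2 values. Let D(G) be the set of strictly positive distributions that satisfy the independence relations of G. In this setting, a curved exponential family is a smooth embedded submanifold of the open probability simplex.

**Theorem 9:** If G is collapsible, D(G) is a curved exponential family of dimension

∑_E ∏_{a∈E} (n_a − 1),

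where E ranges over the nonempty subsets of O that are complete in H(cl(E)).

**Proof.** Write λ^A_E for the log-linear interaction parameters of E in the marginal distribution over A. By Lemma 1 and the Hammersley–Clifford theorem, p ∈ D(G) if and only if λ^A_E = 0 whenever A is closed and E ⊆ A is not complete in H(A).

Bergsma and Rudas (2002) proved the following. List some subsets of O, ending with O, so that no set is contained in an earlier one. Take the interaction parameters of each nonempty E from the first listed margin containing E. The result is a smooth parameterization of all positive distributions. Listing the closed sets by size shows that the λ^{cl(E)}_E form such a parameterization.

It therefore suffices to show that p ∈ D(G) whenever λ^{cl(E)}_E = 0 for every E that is not complete in H(cl(E)). We argue by induction on the closed set A, as in Theorem 2.

Consider the distributions q over A whose interactions equal those of p_A when cl(E) = A, vanish when E is not complete in H(A), and are otherwise free. Choose q to maximize ∑ p_A log q. The maximum exists because p_A is positive. At the maximum, q and p have the same margin over every complete E with cl(E) ≠ A.

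Let C be terminal in A and let B = A\C. Since bd_A(C) is complete, q_B factorizes over complete subsets of H(A) contained in B. So does p_B, by induction. The two distributions have the same margins on these subsets, so

∑ (p_B − q_B)(log p_B − log q_B) = 0.

Every summand is nonnegative, and hence p_B = q_B.

Now log p_A − log q is a sum of a constant and functions each depending only on one such set B. The same identity over A gives p_A = q. Thus p_A has the required zero interactions. ∴

We have not proved the converse of Theorem 9. For a graph that is not collapsible, Theorem 3 bounds the dimension of N(G) at I strictly below d, but it does not compute that dimension.
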